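# SELF-CALIBRATION OF RANK-LEARNED PROGNOSTIC SCORES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On what scale does a score learned from outcome comparisons measure prognosis when the noise is not Gumbel? The order induced by the pairwise logistic minimizer is known, but donor assignment uses its gaps. We determine those gaps, for every connected comparison law, up to sharp universal constants. We then show that the score calibrates itself. For location noise and a positive continuous prognosis density, the score becomes affine in prognosis as the noise shrinks **if and only if the noise lies in the domain of attraction of the normal law**. With finite variance the slope is asymptotically $\pi/(\sqrt6\,\mathrm{sd})$, whatever the noise shape and prognosis density. Under covariate-dependent noise, the limit is the variance-stabilizing transform of the conditional mean, even where skew reverses majority order. At a fixed noise level, capped matching is within a constant of oracle cost for all prognosis laws exactly when the noise difference has exponential tails. We also prove self-calibration for an empirical learner and transfer the results to the mean squared error (MSE) of the average treatment effect on the treated (ATT).

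## 1 INTRODUCTION

Anonymous (2027) fits a RankNet score to the order of historical control outcomes and matches a future cohort on that score, with a cap on donor reuse. The MSE guarantee assumes Gumbel noise, under which the population score is affine in prognosis. That paper observes that other noise laws need not give an affine score, and that covariate-dependent skew can make the patient with the lower mean win most comparisons.

The scale matters when donors are scarce. If nearby controls are exhausted, the assignment must choose between a distant donor below and a distant donor above. Order does not say which is closer. We therefore ask which scale the logistic loss selects when its model is wrong.

The answer comes from a conservation law. Across any score threshold, the fitted model has the same probability of an upset as the data. When noise is small, this probability depends only on the local density and the noise variance. Equating the two upset probabilities cancels the density and fixes the slope. Calibration fails when distant pairs supply a nonvanishing share of the upsets, and the boundary is the tail condition of the central limit theorem.

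Making this argument rigorous requires showing that the fitted score is locally regular, which cannot be assumed. Theorem 1 does so through a nonasymptotic inequality. Theorem 2 is the main calibration result. Theorems 3 and 4 treat covariate-dependent noise and fixed noise levels.

### 1.1 Related work

RankNet uses the Bradley–Terry loss (Bradley & Terry, 1952; Burges et al., 2005). Its unrestricted minimizer orders items by mean win probability, or Borda score (Zermelo, 1929; Ford, 1957; Siththaranjan et al., 2024; see Halpern et al., 2026). The closest precedent is Lyu & Zhou (2026), who give the monotone link between the two scores in general spaces. That link is implicit: it depends on the law of the minimizer itself. Pukdee et al. (2026) describe the misspecified fit as a Kullback–Leibler projection. Our contribution is the shape of the link.

Attainable tournament scores are characterized by Landau (1953) and Moon (1963). Aldous & Kolesnik (2018) note that no explicit formula is available for the map from mean scores to Bradley–Terry strengths. Theorem 1 gives its increments within a constant factor, in terms of the slack in Landau's inequalities.

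Yellott (1977) studies which noise laws yield exactly logistic choice. Li & Duan (1989) obtain proportional coefficients under a wrong link, assuming a linear index and a linearity condition on the design. Our scores are unrestricted. Variance stabilization is classical (Bartlett, 1947); here it arises without being imposed. Sävje (2022) shows that matching without replacement can leave nonvanishing gaps, which is the regime where scale matters.

## 2 Outcome comparisons and score scale

### 2.1 Cohorts, target and assumptions

A historical control has covariates $X\sim P$, outcome $Y$ and prognosis $M=m_0(X)$. Primes on random variables denote independent copies. Put
$$p(x,x')=\mathbb P(Y>Y'\mid x,x')+\tfrac12\mathbb P(Y=Y'\mid x,x'),\qquad \Phi(A)=\int_A\int_{A^c}p(x,x')\,P(dx')P(dx).$$
The future cohort has treated units $\mathcal T$ and controls $\mathcal C$, of fixed sizes $N_1,N_0$. The target $\tau_X$ is the average conditional treatment effect over $\mathcal T$.

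Each result states which of the following it uses.

**C1 (connected comparisons):** $\Phi(A)>0$ whenever $0<P(A)<1$.

**C2 (location noise):** $Y=M+s\xi$, where $s>0$ and $\xi$ is atomless and independent of $X$. No moment is assumed.

**C3 (prognosis density):** $M\in[0,1]$ has a density $f$ that is continuous and positive on $[0,1]$.

**C4 (future cohort):** consistency and mean exchangeability hold, and units are independent. The untreated mean is $m_0$, and conditional outcome variances are at most $\bar v$. The treated and control covariate laws have density ratios to $P$ at most $\omega_1,\omega_0$.

C2 implies C1 whenever the support of $M$ is an interval (Appendix A.3).

### 2.2 Comparison learner

Write $\sigma$ for the sigmoid. The population risk and Borda score are
$$R(g)=\mathbb E\big[\log(1+e^{d})-p(X,X')\,d\big],\quad d=g(X)-g(X'),\qquad b(x)=\mathbb E\,p(x,X').$$

**Proposition 1 (Borda representation).** *Under C1, $R$ has a minimizer $g_*$ over measurable scores, unique up to constants and null sets. It satisfies $g_*=\Psi(b)$, where $\Psi:(0,1)\to\mathbb R$ is the inverse of $B(z)=\mathbb E\,\sigma\{z-g_*(X)\}$.*

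This is the known representation, proved in Appendix A.1 for completeness. We use the version $\Psi(b)$ throughout. Under C2, $b$ is a function of prognosis, and we write $g_*=\psi_s(m_0)$.

### 2.3 Future donor assignment

A donor map $J:\mathcal T\to\mathcal C$ is feasible if it uses each control at most $r$ times, where $rN_0\ge N_1$. For a score $g$, let
$$D_g(J)=\frac1{N_1}\sum_{i\in\mathcal T}\{g(X_i)-g(X_{J(i)})\}^2,\qquad D_0=D_{m_0}.$$
A fitted score $\widehat g$ selects a feasible $\widehat J$ minimizing $D_{\widehat g}$, without using future outcomes. The estimate is $\widehat\tau=N_1^{-1}\sum_i(Y_i-Y_{\widehat J(i)})$. Following Anonymous (2027), put
$$A_r=\mathbb E_F\min_JD_0(J),\qquad C_r=\omega_1+rN_0\omega_0/N_1,$$
where $\mathbb E_F$ averages over the future cohort with history fixed.

For an increasing $\psi$ on an interval $K$, define the *distortion* $\mathcal D_r(\psi;K)$ as follows. It is the least constant such that $D_0(\widehat J)\le\mathcal D_r\min_JD_0(J)$ for every cohort with prognoses in $K$ and every $\widehat J$ optimal for $\psi(m_0)$.

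## 3 From upsets to calibrated matching

### 3.1 Score gaps for arbitrary comparisons

Let $H$ be the distribution function of $b(X)$. For $0<t<1$, define
$$q(t)=\sqrt{t^2-2\,\mathbb E\{t-b(X)\}_+},\qquad \rho(t)=\frac{|t-H(t)|}{q(t)}.\tag{1}$$
Both are explicit functions of the data law. Under C1, $q>0$ and $\rho\le1$.

**Theorem 1 (Shape of the logistic score).** *Under C1,*
$$\frac1{\sqrt2}\le q(t)\Psi'(t)\le2\qquad(0<t<1),\tag{2}$$
*and neither constant can be improved. There is also an absolute constant $C$ such that, for $0<\delta<\min(t,1-t)$,*
$$\Big|q(t)\Psi'(t)-\frac{\pi}{\sqrt6}\Big|\le C\Big\{\sup_{|u-t|\le\delta}\rho(u)+\frac{q(t)}\delta\Big\}.\tag{3}$$

Every score gap is therefore comparable to $\int_{b(x')}^{b(x)}dt/q(t)$, with no dependence on the score range. The bounds use only C1 and $p(x,x')+p(x',x)=1$. They also cover intransitive preferences and finite round-robin tournaments.

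### 3.2 Self-calibration and its boundary

Let $W=\xi-\xi'$ and
$$a_s^2=\tfrac12\,\mathbb E\min(s^2W^2,1).$$
If $\xi$ has finite variance, then $a_s\sim s\,\mathrm{sd}(\xi)$ as $s\to0$. A law is in the *domain of attraction of the normal law* if its iid sums, suitably centered and scaled, converge to a nondegenerate Gaussian.

**Theorem 2 (Self-calibration).** *Assume C2 and C3, fix any cap $r$, and let $s\to0$. The following are equivalent.*

1. *$\xi$ is in the domain of attraction of the normal law.*
2. *$a_s\psi_s'\to\pi/\sqrt6$ locally uniformly on $(0,1)$.*
3. *Some affine rescalings of $\psi_s$ converge pointwise to the identity on $(0,1)$.*
4. *$\mathcal D_r(\psi_s;K)\to1$ for every compact interval $K\subset(0,1)$.*

Shrinking the noise does not repair the link. At prognosis gaps of order $s$, the logistic model stays equally misspecified for every $s$.

With finite variance, the noise may also depend on covariates.

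**Theorem 3 (Variance stabilization of the mean).** *Let $Y=M+s\xi$, with the law of $(X,\xi)$ fixed and C1 holding for small $s$. Suppose that:*

- *$M$ has a bounded density $f$, continuous and positive on an open interval $I$;*
- *given any $X=x$, $\xi$ is atomless with mean zero, and $\mathbb P(|\xi|>w\mid x)\le\bar S(w)$, where $\bar S\le1$ is nonincreasing and $\int_0^\infty w\bar S(w)\,dw<\infty$;*
- *the law of $\xi$ given $M=y$ is weakly continuous in $y\in I$, with variance $v(y)>0$.*

*Then there are increasing functions $\chi_s$ such that, for every compact $K\subset I$, as $s\to0$,*
$$\sup_{x:\,m_0(x)\in K}\big|g_*(x)-\chi_s(m_0(x))\big|\to0,\qquad \sup_{y\in K}\Big|s\chi_s'(y)-\frac{\pi}{\sqrt{6v(y)}}\Big|\to0.\tag{4}$$

The first limit is in unscaled score units. Thus the score resolves mean differences of order $s$, which is the scale on which skew reverses majority order.

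At fixed noise and without regularity of prognosis, a different condition governs calibration.

**Theorem 4 (Calibration for all prognosis laws).** *Assume C2 with $s=1$. Let $\xi$ have a square-integrable density, and let $\varphi$ be the continuous density of $W$. Consider all laws of $M$ with support $\mathbb R$.*

1. *The distortion $\mathcal D_r(\psi_1;\mathbb R)$ is bounded over these laws if and only if there are $c_1,c_2,\gamma>0$ with*
$$c_1e^{-\gamma|u|}\le\varphi(u)\le c_2e^{-\gamma|u|}\qquad\text{for all }u.\tag{5}$$
2. *If the density of $\xi$ is log-concave, then $\psi_1'\ge\sqrt2\,\varphi(0)$ everywhere, for each of these laws.*

Under log-concave noise, a small population score gap therefore always certifies a small prognosis gap.

### 3.3 Learning a self-calibrated score

The score range grows like $1/s$. Bounds based on worst-case logistic curvature then require exponentially many patients in $1/s$. Applying Theorem 1 directly to the empirical law avoids this cost.

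**Proposition 2 (Empirical self-calibration).** *Assume C2 and C3 with $|\xi|\le1$, mean zero and variance $v$, and let $s=s_n\to0$. For each $n$, fix a partition of covariate space. Suppose the largest oscillation of $m_0$ on a cell is $o(s)$, and each cell has probability at least $p_n$, where $np_n/\log n\to\infty$. Let $\widehat g$ minimize the all-pairs logistic loss of $n$ iid controls over cell-constant scores. Then $\widehat g$ exists with probability tending to one, and for every compact $K\subset(0,1)$,*
$$\sup_{m_0(x),\,m_0(x')\in K}\frac{|\widehat g(x)-\widehat g(x')-\Delta|}{1+|\Delta|}\xrightarrow{\ \mathbb P\ }0,\qquad \Delta=\frac{\pi\{m_0(x)-m_0(x')\}}{s\sqrt{6v}}.\tag{6}$$

For Lipschitz prognosis on $[0,1]^d$ and covariate density bounded below, such partitions exist once $ns^d/\log n\to\infty$.

### 3.4 Transfer to matching MSE

**Proposition 3 (Slope ratio and donor cost).** *Let $\psi$ be continuously differentiable with positive derivative on an interval $K$. Put $\ell_-=\inf_K\psi'$ and $\ell_+=\sup_K\psi'$. For every cap,*
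$$\mathcal D_r(\psi;K)=(\ell_+/\ell_-)^2.$$
*Suppose also that this ratio is finite, C4 holds, future prognoses lie in $K$, and $\mathbb E_P[\{\widehat g(X)-\psi(M)-c\}^2;M\in K]\le\varepsilon^2$ for some $c$. Then*
$$\mathbb E_F(\widehat\tau-\tau_X)^2\le\Big(\frac{\ell_+}{\ell_-}\sqrt{A_r}+\frac2{\ell_-}\sqrt{2C_r\varepsilon^2}\Big)^2+\frac{\bar v(1+r)}{N_1}.\tag{7}$$

The proof of (7) is the transfer argument of Anonymous (2027), with two slopes in place of one. The new input is control of those slopes.

**Corollary 1 (Extent of the Gumbel guarantee).** *Assume C2–C4, with future prognoses in a fixed compact subinterval of $(0,1)$. Define $\varepsilon$ as above with $\psi=\psi_s$. If $\xi$ is in the domain of attraction of the normal law, then as $s\to0$, uniformly in cohort sizes and caps,*
$$\mathbb E_F(\widehat\tau-\tau_X)^2\le(1+o(1))\Big(\sqrt{A_r}+\frac{2\sqrt6\,a_s}{\pi}\sqrt{2C_r\varepsilon^2}\Big)^2+\frac{\bar v(1+r)}{N_1}.\tag{8}$$
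*For every other noise law, (8) fails for some such future laws, even with $\varepsilon=0$.*

For standard Gumbel noise, $\sqrt6a_s/\pi\sim s$, so (8) recovers the original constant. For the learner in Proposition 2 and future prognoses in $K$, the MSE is at most
$$\{(1+o_{\mathbb P}(1))\sqrt{A_r}+o_{\mathbb P}(s)\}^2+\bar v(1+r)/N_1.$$

## 4 EXAMPLES

**Skew reversal.** Let $X=(M,Z)$, with $M$ uniform on $[0,1]$ and $Z$ an independent fair sign. Take $\xi=Z(\zeta-1)$, with $\zeta$ an independent standard exponential. Patient $(y+s/4,+1)$ has a higher mean than patient $(y,-1)$, but wins their comparison with probability only $2.75e^{-1.75}\approx0.478$. By Theorem 3, their score gap tends to $\pi/(4\sqrt6)>0$. The score follows the means against the majority.

**Multiplicative noise.** Let $M$ be uniform on $[1,2]$ and $Y=M(1+s\zeta)$, with $\zeta$ an independent standard Gaussian. Then $v(y)=y^2$, and the limiting scale is log prognosis.

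**Heavy tails.** Student noise with two degrees of freedom has infinite variance but self-calibrates. If instead $\mathbb P(W>u)$ is regularly varying with index $-\alpha$, where $0<\alpha<2$, then for uniform prognosis equation (14) gives
$$a_s\psi_s'(y)\to\frac\pi{\sqrt6}\left\{\frac{y^{2-\alpha}+(1-y)^{2-\alpha}-1}{\alpha-1}\right\}^{-1/2}.$$
At $\alpha=1$, the expression in braces is binary entropy. On $[0.1,0.9]$, the limiting distortion is about $1.56$ for $\alpha=3/2$ and $2.13$ for Cauchy noise.

**Fixed noise.** Gumbel and exponential errors satisfy (5). Gaussian errors do not. Neither do Laplace errors, for which $\varphi(u)=(1+|u|)e^{-|u|}/4$. Gaussian and Laplace errors thus self-calibrate under C3, yet have unbounded distortion over general prognosis laws.

## 5 Discussion

In the small-noise regime, the Gumbel assumption can be replaced by the tail condition of the central limit theorem, and by nothing weaker. If noise variance changes with prognosis, the learner measures gaps in local standard deviations. It then treats a given outcome gap as smaller where outcomes are noisier.

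The exact limits hold in the interior of the prognosis support and require noise that is small relative to prognosis spread. At fixed noise we obtain constant-factor bounds. The results concern the unrestricted minimizer and a cell-constant learner. They do not certify a trained network, and a fixed output bound would prevent the limits. Finally, $A_r$ is an oracle matching cost and need not be the smallest attainable MSE.

## Reproducibility statement

All examples are analytic. No simulations were run. Appendix A contains the proofs.

## AI-USE STATEMENT

An AI system derived the results and wrote this manuscript. The proofs have not had independent human review.

## A PROOFS

### A.1 Existence and the cut identity

The pointwise loss is $p\log(1+e^{-d})+(1-p)\log(1+e^d)$. It is nonnegative, strictly convex and 1-Lipschitz in $d$.

For $\eta>0$, let $g_\eta$ minimize $R(g)+\eta\mathbb Eg^2$ on $L^2(P)$. Then $R(g_\eta)\le\log2$, and stationarity gives
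$$\mathbb E\,\sigma\{g_\eta(x)-g_\eta(X')\}+\eta g_\eta(x)=b(x).$$
So $g_\eta$ is an increasing function of $b$. Subtract the value of that function at a median of $b$. By Helly selection, these functions converge pointwise along some sequence $\eta\to0$, giving an extended-valued score $g_*$.

Each of the sets $\{g_*=\pm\infty\}$ has probability at most $1/2$. If either had positive probability, C1 and Fatou's lemma would force $R(g_\eta)\to\infty$. Hence $g_*$ is finite almost surely. Fatou's lemma also gives $R(g_*)\le R(g)$ for bounded $g$.

Truncating a general score moves each difference toward zero. By convexity, the truncated loss is at most the larger of $\log2$ and the original loss. Dominated convergence therefore extends optimality to all scores. Strict convexity gives uniqueness of differences, and differentiation in bounded directions gives $B(g_*)=b$. This proves Proposition 1.

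Since $p(x,x')+p(x',x)=1$, we have $\int_Ab\,dP=P(A)^2/2+\Phi(A)$. Hence, for every measurable $A$,
$$\{t-P(A)\}^2+2\Phi(A)=t^2+2\int_A(b-t)\,dP=q(t)^2+2\int_{A\triangle\{b\le t\}}|b-t|\,dP.\tag{9}$$
Taking $A=\{b\le t\}$ shows that $q>0$ and $\rho\le1$. Also $(q^2)'=2(t-H)$ almost everywhere, so $q$ is 1-Lipschitz.

### A.2 Shape of the score

Let $\nu$ be the law of $g_*(X)$ and $h=B'=\sigma'*\nu$. Fix $t=B(z)$, so that $\Psi'(t)=1/h(z)$.

**Universal bounds.** The fitted kernel $\sigma\{g_*(x)-g_*(x')\}$ has the same Borda score as $p$, and therefore the same $q$. Apply (9) to this kernel with $A=\{g_*\le z\}$:
$$q(t)^2=(U-L)^2+2\iint_{w\le z<w'}\sigma(w-w')\,\nu(dw)\nu(dw'),$$
where $U=\int_{w>z}\sigma(z-w)\,\nu(dw)$ and $L=\int_{w\le z}\sigma(w-z)\,\nu(dw)$. For $x,y\ge0$,
$$\sigma(-x)\sigma(-y)\le\sigma(-x-y)\le2\sigma(-x)\sigma(-y).$$
The double integral thus lies in $[UL,2UL]$, and $(U+L)/\sqrt2\le q(t)\le U+L$. Since $\sigma(-|x|)/2\le\sigma'(x)\le\sigma(-|x|)$, we also have $(U+L)/2\le h(z)\le U+L$. This proves (2).

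For sharpness, take standard Gumbel noise and $t=1/2$. Constant prognosis gives $q=1/2$ and $h=1/4$. Equally likely prognoses $\pm a$ give $q^2=\sigma(-2a)/2$ and $h=\sigma'(a)$, so $q/h\to1/\sqrt2$ as $a\to\infty$.

**A deconvolution kernel.** Put $\kappa(z)=\log(1+e^{-|z|})$ and $k=\kappa*\nu$. Then $k$ is nonnegative and Lipschitz, with $k'=B-H\circ B$ almost everywhere. In distributions, $\kappa''=\sigma'-\delta_0$.

The Fourier transform of $\sigma'$ is $\pi\omega/\sinh(\pi\omega)$. Hence $\sigma'=\Lambda*\kappa$, where
$$\widehat\Lambda(\omega)=\frac{\pi\omega^3}{\sinh(\pi\omega)-\pi\omega},\qquad \lambda:=\widehat\Lambda(0)=\frac6{\pi^2}.$$

The equation $\sinh(x+iy)=x+iy$ has no nonzero solution with $|y|\le2\pi$. This is immediate when $xy=0$. Otherwise take $y>0$. The equations $\sinh x\cos y=x$ and $\cosh x\sin y=y$ force $0<y<\pi/2$. They then give $\tan y/y=\tanh x/x<1$, which is impossible.

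So $\widehat\Lambda$ is holomorphic near the strip $|\operatorname{Im}\omega|\le2$ and decays exponentially along it. Shifting the inversion contour gives $|\Lambda(y)|\le Ce^{-2|y|}$. The kernel $\Lambda$ is real and even, so $h=\Lambda*k$ can be written
$$h(z)=\lambda k(z)+\int_0^\infty\Lambda(y)\{k(z+y)+k(z-y)-2k(z)\}\,dy.\tag{10}$$
Set $\mathcal E(z)=\int e^{-2|y|}|k'(z+y)|\,dy$. Writing the increments in (10) as integrals of $k'$ gives $|h-\lambda k|\le C\mathcal E$.

**A first integral.** Define
$$T_y(z)=\int_{z-y}^zk'(w)\{k(w+y)-k(z)\}\,dw.$$
For almost every $z$,
$$T_y'(z)=k'(z)\{k(z+y)+k(z-y)-2k(z)\},\qquad \frac d{dz}q(B(z))^2=2k'(z)h(z).$$
Multiply (10) by $2k'$ and integrate:
$$q(B(z))^2=\lambda k(z)^2+2\int_0^\infty\Lambda(y)T_y(z)\,dy.\tag{11}$$
There is no integration constant, because all terms vanish as $z\to-\infty$. For the last term this follows from $|T_y|\le y^2$ and dominated convergence. By Tonelli's theorem,
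$$\int_0^\infty e^{-2y}|T_y(z)|\,dy\le\frac12\iint_{w<z<w'}e^{-2(w'-w)}|k'(w)k'(w')|\,dw\,dw'\le\mathcal E(z)^2.$$
Thus (11) gives $|q\circ B-\sqrt\lambda\,k|\le C\mathcal E$. Combining this with the bound from (10),
$$|h-\sqrt\lambda\;q\circ B|\le C\mathcal E.$$

**Localization.** Since $|\sigma''|\le\sigma'$, we have $h(z+y)\le e^{|y|}h(z)$. By (2),
$$|k'(z+y)|=\rho(B(z+y))\,q(B(z+y))\le2e^{|y|}h(z)\,\rho(B(z+y)).$$
Therefore
$$|1-\sqrt\lambda\,q(t)\Psi'(t)|\le C\int e^{-|y|}\rho(B(z+y))\,dy.$$
Also $|B(z+y)-t|\le e^{|y|}h(z)$. The region $e^{|y|}\le\delta/h(z)$ contributes at most $2\sup_{|u-t|\le\delta}\rho(u)$ to the integral. As $\rho\le1$, its complement contributes at most $2h(z)/\delta\le2\sqrt2\,q(t)/\delta$. This proves (3). ∎

### A.3 Location noise and the normal domain of attraction

Assume C2 and write $S(u)=\mathbb P(W>u)$. This function is continuous, with $S(-u)=1-S(u)$.

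Suppose $M$ has interval support and $0<P(A)<1$. The supports of $M$ on $A$ and on $A^c$ are nonempty closed sets covering that interval, so they meet. Comparisons near a common point have probabilities near $1/2$. This proves C1.

Let $F$ be the distribution function of $M$. Then $b=\beta(M)$, where $\beta(y)=\mathbb EF(y+sW)$, and $\psi_s=\Psi\circ\beta$. Define
$$U_y=\mathbb E\big[S(\tfrac{M-y}s);M>y\big],\quad L_y=\mathbb E\big[S(\tfrac{y-M}s);M\le y\big],\quad \Phi_y=\mathbb E\big[S(\tfrac{M'-M}s);M\le y<M'\big].$$
We have $\beta(y)-F(y)=U_y-L_y$. Since $\beta$ is nondecreasing, the last integral in (9) vanishes for $A=\{M\le y\}$ and $t=\beta(y)$. Hence
$$q(\beta(y))^2=(U_y-L_y)^2+2\Phi_y.\tag{12}$$

Now assume C3. On $(0,1)$, the derivative $\beta'(y)=\mathbb Ef(y+sW)$ is positive and continuous, so $H\circ\beta=F$. As $s\to0$, we have $a_s\to0$, and $\beta\to F$ and $\beta'\to f$ locally uniformly.

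**The first term of (12).** The definition of $a_s$ gives $\int_0^1uS(u/s)\,du=a_s^2/2$. On $[0,\infty)$, $S$ is nonincreasing and at most $1/2$. Thus
$$\Big(\int_0^1S(u/s)\,du\Big)^2\le a_s^2/2,\qquad S(\eta/s)\le a_s^2/\eta^2\quad(0<\eta\le1).$$
Split $U_y-L_y=\int_0^1S(u/s)\{f(y+u)-f(y-u)\}\,du$ at $\eta$. For $y\in[\eta,1-\eta]$,
$$|U_y-L_y|\le a_s\sup_{0\le u\le\eta}|f(y+u)-f(y-u)|+\|f\|_\infty a_s^2/\eta^2.$$
Letting $s\to0$ and then $\eta\to0$ shows that $U_y-L_y=o(a_s)$ locally uniformly.

**The upset term.** A change of variables gives
$$2\Phi_y=a_s^2\int_0^1\Theta(y,u)\,\mu_s(du),\qquad \Theta(y,u)=\int_0^1f(y-\theta u)f(y+(1-\theta)u)\,d\theta,\tag{13}$$
where $\mu_s(du)=2a_s^{-2}uS(u/s)\,du$ is a probability measure on $[0,1]$. The function $\Theta$ is continuous on $(0,1)\times[0,1]$ and positive for $u<1$. It satisfies $\Theta(y,0)=f(y)^2$ and $\Theta(y,u)\le\|f\|_\infty^2\min(1,y/u)$.

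Write $V_Z(x)=\mathbb E\min(Z^2,x^2)$. Then
$$\mu_s[0,u]=V_W(u/s)/V_W(1/s)\ge u^2.$$
Every sequence $s\to0$ has a subsequence along which $\mu_s$ converges weakly to some $\mu$. The last inequality shows that $\mu\{1\}=0$, so $\bar\Theta(y)=\int\Theta(y,u)\,\mu(du)$ is positive and continuous.

By (12) and (13), $q(\beta(y))/a_s\to\bar\Theta(y)^{1/2}$ locally uniformly. Hence $q\to0$ and $\rho\to0$ locally uniformly on $(0,1)$. Applying (3) with fixed small $\delta$ gives
$$a_s\psi_s'(y)\to\frac\pi{\sqrt6}\,\frac{f(y)}{\sqrt{\bar\Theta(y)}}\quad\text{locally uniformly along the subsequence.}\tag{14}$$
Now
$$\frac{\bar\Theta(y)}{f(y)^2}=\mu\{0\}+\frac1{f(y)^2}\int_{(0,1)}\Theta(y,u)\,\mu(du).$$
The last term tends to zero as $y\downarrow0$, and it is positive unless $\mu=\delta_0$. So the limit in (14) is constant exactly when $\mu=\delta_0$, in which case it equals $\pi/\sqrt6$.

**The tail condition.** We use the classical criterion that a nondegenerate $Z$ is in the domain of attraction of the normal law if and only if
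$$x^2\,\mathbb P(|Z|>x)=o\big(\mathbb E[Z^2;|Z|\le x]\big)\qquad(x\to\infty)$$
(Gnedenko & Kolmogorov, 1954, §35). Equivalently, the left side is $o(V_Z(x))$.

Shift $\xi$ to have median zero. Then
$$\tfrac12\mathbb P(|\xi|>x)\le\mathbb P(|W|>x)\le2\mathbb P(|\xi|>x/2),\qquad \tfrac12V_\xi\le V_W\le8V_\xi.$$
So the criterion holds for $\xi$ exactly when it holds for $W$. Moreover,
$$3x^2\mathbb P(|W|>2x)\le V_W(2x)-V_W(x)\le3x^2\mathbb P(|W|>x).$$
The criterion is therefore equivalent to $V_W(2x)/V_W(x)\to1$, and hence to $\mu_s\to\delta_0$.

This proves that statement 1 of Theorem 2 implies statement 2. Statement 3 follows by integration, and statement 4 by Proposition 3. If statement 1 fails, some limit in (14) is positive and nonconstant. Ratios of increments then converge to those of a non-affine function, which excludes statement 3. Proposition 3 excludes statement 4. ∎

In the regularly varying example, $\mu[0,u]=u^{2-\alpha}$. For uniform prognosis this gives $\bar\Theta(y)=(2-\alpha)\int_0^y\int_y^1(z'-z)^{-\alpha}\,dz'\,dz$, which is the expression in Section 4.

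### A.4 Covariate-dependent noise

Let $G_y$ be the conditional distribution function of $\xi$ given $M=y$. Weak continuity and the tail bound imply that $G_y$ has mean zero throughout $I$ and that $v$ is continuous. Below, local uniformity follows by applying dominated convergence along arbitrary sequences $y_s\to y\in I$.

**Borda scores.** The distribution function $F_s$ of $Y$ satisfies
$$F_s(y)-F(y)=s\int f(y-sw)\big[G_{y-sw}(w)-\mathbf 1\{w\ge0\}\big]\,dw.$$
The integrand is dominated almost everywhere by $\|f\|_\infty\bar S(|w|)$. Its limit integrates to zero because $G_y$ has mean zero. Hence $F_s-F$ is $O(s)$ everywhere and $o(s)$ locally uniformly on $I$.

With $m=m_0(x)$, the conditional mean-zero assumption gives
$$b(x)-F(m)=\mathbb E[(F_s-F)(m+s\xi)\mid x]+\mathbb E[F(m+s\xi)-F(m)-sf(m)\xi\mid x].$$
By the uniform tail bound and continuity of $f$,
$$b-F(m_0)=O(s)\ \text{ everywhere},\qquad b-F(m_0)=o(s)\ \text{ uniformly on }\{m_0\in K\}.\tag{15}$$

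**Replacing the cut.** Let $y\in K$, $t=F(y)$ and $A=\{M\le y\}$. On $A\triangle\{b\le t\}$, the number $t$ lies between $b$ and $F(M)$. The first bound in (15) places $M$ in a slightly larger compact subset of $I$. The second then makes both $|b-t|$ and $|F(M)-t|$ of order $o(s)$.

Since $F(M)$ is uniform, the symmetric difference has probability $o(s)$. By (9),
$$H(t)-t=o(s),\qquad q(t)^2=2\Phi(A)+o(s^2).\tag{16}$$

**Upsets.** With independent $\xi\sim G_{y-sw}$ and $\xi'\sim G_{y+sw'}$,
$$\Phi(A)=s^2\int_0^\infty\!\!\int_0^\infty f(y-sw)f(y+sw')\,\mathbb P(\xi-\xi'>w+w')\,dw\,dw'.$$
The integrand is dominated by the integrable function $2\|f\|_\infty^2\bar S((w+w')/2)$. The double integral therefore tends to $f(y)^2\,\mathbb E(\xi-\xi')^2/4=f(y)^2v(y)/2$, where both errors now have law $G_y$.

Thus $q(F(y))\sim sf(y)\sqrt{v(y)}$ and $\rho(F(y))\to0$, locally uniformly. By (3),
$$s\,\Psi'(F(y))\,f(y)\to\pi/\sqrt{6v(y)}.$$
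Take $\chi_s=\Psi\circ F$. This gives the second limit in (4). The first follows from (15) and the mean value theorem, since $\Psi'=O(1/s)$ locally. ∎

### A.5 Fixed noise and arbitrary prognosis

Let $\bar q(y)$ be the square root of the right side of (12). Here $\beta'(y)=\mathbb E\varphi(M-y)$, and $\varphi$ is bounded with $\varphi(0)>0$. By (2),
$$\frac{\beta'}{\sqrt2\,\bar q}\le\psi_1'\le\frac{2\beta'}{\bar q}.\tag{17}$$
Write $\asymp$ for two-sided bounds whose constants depend only on the noise law.

**Sufficiency.** Under (5), $\varphi(u)\asymp S(u)\asymp e^{-\gamma u}$ for $u\ge0$. Hence $\beta'\asymp U_y+L_y$ and $\Phi_y\asymp U_yL_y$. It follows that $\bar q\asymp U_y+L_y$ and $\psi_1'\asymp1$. Proposition 3 bounds the distortion.

**Necessity.** Bounded distortion, Proposition 3 and (17) give a constant $C$ with
$$\beta'(y)\bar q(y')\le C\beta'(y')\bar q(y)$$
for all $y,y'$ and all full-support laws. Mixing in a vanishing Gaussian component extends this inequality to every law of $M$.

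Take $M=0$, so that $\beta'(y)=\varphi(y)$ and $\bar q(y)=S(|y|)$. Comparison with $y=0$ gives $\varphi\asymp S$ on $[0,\infty)$. In particular $-S'\le CS$, so $S$ never vanishes. Also $\beta'\asymp U_y+L_y$ for every law.

For $u,u'>0$, put masses $\theta$ and $1-\theta$ at $-u$ and $u'$, with $\theta S(u)=(1-\theta)S(u')$. At any $y'>u'$ we have $\beta'/\bar q\asymp1$. At zero we have $U_0=L_0$, so
$$\beta'(0)^2\asymp\theta(1-\theta)S(u)S(u'),\qquad \bar q(0)^2=2\theta(1-\theta)S(u+u').$$
Therefore $S(u+u')\asymp S(u)S(u')$.

The function $\ell=-\log S$ is thus additive up to a bounded error. We apply the doubling argument of Hyers (1941). Successive terms of $2^{-j}\ell(2^ju)$ differ by $O(2^{-j})$, so the limit exists and is within a constant of $\ell(u)$. This limit is additive and nonnegative, so it equals $\gamma u$. Since $\ell\to\infty$, we have $\gamma>0$. Together with $\varphi\asymp S$, this proves (5).

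**Log-concave noise.** Convolution and tail integration preserve log-concavity, so $S$ is log-concave. As $S(0)=1/2$, for $u,u'\ge0$,
$$\varphi(u)\ge2\varphi(0)S(u),\qquad S(u+u')\le2S(u)S(u').$$
The first inequality gives $\beta'\ge2\varphi(0)(U_y+L_y)$. The second gives $\Phi_y\le2U_yL_y$, and hence $\bar q\le U_y+L_y$. Now apply (17). ∎

### A.6 The empirical learner

Apply Section 2.2 to the empirical law of (cell, outcome), marking its quantities with hats. Self-pairs only add a constant to the loss, so its minimizer is $\widehat g$.

**Concentration.** Bounded density gives $p_n=o(s)$, so $ns/\log n\to\infty$. There are eventually at most $n$ cells. Bernstein's inequality and union bounds give the following with probability tending to one. All errors are uniform.

(a) For a fixed $c>0$, every cell contains errors $\xi_i$ above $c$ and below $-c$, and its average error is $o(1)$.

(b) Every rectangle $\{M\in I_1,\xi\in I_2\}$ with $|I_1|\le s$ has empirical probability within $o(s)$ of its true probability.

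For (b), bracket the rectangles using the $j/n$ quantiles of both variables. There are $O(n^4)$ relevant brackets, each with probability $O(s)$. The total error is $O(\sqrt{s\log n/n})=o(s)$. We work on these events from now on.

**Connectivity.** Split the cells into two nonempty groups. Because $[0,1]$ is connected, some cell in each group has prognosis within $o(s)$ of a cell in the other. By (a), each of these two cells contains an outcome exceeding one in the other. So the empirical law satisfies C1, and $\widehat g$ exists.

**Local limits.** Let $\widetilde M$ be a fixed prognosis value from each patient's cell. Let $\widehat F$ and $\widehat F_s$ be the empirical distribution functions of $\widetilde M$ and $Y$. By (b), $\widehat F\to F$ uniformly, and the jumps of $\widehat F$ are $o(s)$.

For $y_n\to y\in(0,1)$, property (b) also shows that the measures
$$\frac1{ns}\sum_i\delta_{((\widetilde M_i-y_n)/s,\ (Y_i-y_n)/s)}$$
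converge vaguely to the image of $f(y)\,dw\otimes\mathrm{law}(\xi)$ under $(w,\xi)\mapsto(w,w+\xi)$. They are eventually supported in the strip $|w_1-w_2|\le2$.

Integrate $\mathbf 1\{w_2\le w\}-\mathbf 1\{w_1\le0\}$ against these measures, and $\mathbf 1\{w_1\le0<w_1',\,w_2>w_2'\}$ against their products. Within the strip, both functions have bounded support and are almost everywhere continuous for the limit. Locally uniformly in $y$, we obtain
$$\widehat F_s(y+sw)=\widehat F(y)+sf(y)w+o(s),\qquad 2\widehat\Phi\{\widetilde M\le y\}=s^2f(y)^2v+o(s^2).$$
The first estimate is uniform in $|w|\le2$ by monotonicity.

A cell's Borda score is its average of $\widehat F_s(Y_i)-1/(2n)$. By (a), $\widehat b-\widehat F(\widetilde M)=o(s)$ locally uniformly. By (b), this difference is $O(s)$ everywhere. These are the two bounds in (15).

The empirical distribution function of $\widehat F(\widetilde M)$ is within $o(s)$ of uniform, so the proof of (16) applies. At $t=\widehat F(y)$ it gives
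$$\widehat H(t)-t=o(s),\qquad \widehat q(t)\sim s\sqrt v\,f(F^{-1}(t)).$$
These estimates extend to all $t$ in compact subsets of $(0,1)$. Indeed, the range of $\widehat F$ is $o(s)$-dense, $\widehat H$ is monotone and $\widehat q$ is 1-Lipschitz.

**Conclusion.** By (3), $s\widehat\Psi'\to\pi(F^{-1})'/\sqrt{6v}$ locally uniformly. For $y=m_0(x)$ and $y'=m_0(x')$ in $K$,
$$\widehat g(x)-\widehat g(x')=\frac{\pi(1+o(1))}{s\sqrt{6v}}\big\{F^{-1}(\widehat F(y))-F^{-1}(\widehat F(y'))\big\}+o(1).$$
Divide the interval between $y'$ and $y$ into pieces of length $s$ and one remainder, and apply (b) to each. The expression in braces is then $y-y'+o(s+|y-y'|)$. This proves (6). ∎

### A.7 Distortion and matching MSE

**Distortion.** Every donor map satisfies $\ell_-^2D_0\le D_{\psi(m_0)}\le\ell_+^2D_0$. This gives $\mathcal D_r\le(\ell_+/\ell_-)^2$.

For the reverse inequality, take interior points $y<y'$ and small $u,u'>0$ with
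$$\psi(y)-\psi(y-u)<\psi(y'+u')-\psi(y').$$
Place $r$ treated units at each point of an equally spaced grid $y=y_0<\dots<y_j=y'$. Place one control at each of $y-u,y_1,\dots,y_j,y'+u'$.

At least $r$ treated units must use an outer control. The score optimum therefore sends the units at $y_0$ to $y-u$ and matches the rest exactly. Its total prognosis cost is $ru^2$. Sending every unit to the next control on its right costs $ru'^2+O(1/j)$.

Hence $\mathcal D_r\ge(u/u')^2$, and $u/u'$ can be arbitrarily close to $\psi'(y')/\psi'(y)$. The reflected construction gives the reciprocal ratio. Taking suprema proves the identity.

**MSE bound.** Conditional on future covariates and treatments, the bias is the average signed prognosis gap. Its square is at most $D_0(\widehat J)$. The donor counts $K_j$ obey $\sum_jK_j^2\le rN_1$, so the conditional variance is at most $\bar v(1+r)/N_1$.

Let $e=\widehat g-\psi(m_0)-c$. Every feasible map satisfies
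$$D_e(J)\le Z:=\frac2{N_1}\sum_{i\in\mathcal T}e(X_i)^2+\frac{2r}{N_1}\sum_{j\in\mathcal C}e(X_j)^2,\qquad \mathbb E_FZ\le2C_r\varepsilon^2.$$
Let $J^*$ minimize $D_0$. The triangle inequality and optimality of $\widehat J$ give
$$\ell_-\sqrt{D_0(\widehat J)}\le\sqrt{D_{\widehat g}(J^*)}+\sqrt Z\le\ell_+\sqrt{D_0(J^*)}+2\sqrt Z.$$
Minkowski's inequality proves (7), and Theorem 2 then gives (8).

If the supremum in (6) is $\eta<1$, the same comparison gives
$$(1-\eta)\sqrt{D_0(\widehat J)}\le(1+\eta)\sqrt{D_0(J^*)}+2\eta s\sqrt{6v}/\pi.$$
This proves the empirical bound stated after Corollary 1.

**Necessity.** Outside the domain of attraction, (14) gives a sequence along which the rescaled scores converge locally uniformly to a non-affine, strictly increasing $\psi_\infty$. This function violates the midpoint identity at some triple. Perturbing the triple gives interior points $y,y_a,y_b$ with
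$$0<|y_a-y|<|y_b-y|,\qquad |\psi_\infty(y_a)-\psi_\infty(y)|>|\psi_\infty(y_b)-\psi_\infty(y)|.$$

Draw treated covariates from $P$ conditioned on $|M-y|<\eta$. Draw controls from an equal mixture of the corresponding laws at $y_a$ and $y_b$. These laws have bounded density ratios. Fix $r$, take $N_0=4N_1$, and let $N_1\to\infty$.

With probability tending to one, each control cluster has at least $N_1$ members. For small fixed $\eta$, and far enough along the sequence, matching on $g_*$ then uses only the cluster at $y_b$. Thus
$$\liminf\mathbb E_F(\widehat\tau-\tau_X)^2\ge(|y_b-y|-2\eta)^2>(|y_a-y|+2\eta)^2\ge\limsup A_r.$$
This contradicts (8) with $\varepsilon=0$ and completes the proof of Corollary 1. ∎
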